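\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DelayP}{\mathrm{DelayP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Enum}{\textnormal{\textsc{wEnumSAT}}}
\newcommand{\Min}{\textnormal{\textsc{wMinSAT}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Mon}{\mathcal{S}}
\newcommand{\problemdef}[3]{\begin{center}\begin{tabular}{lp{9.5cm}}
\emph{Problem:} & #1\\ \emph{Instance:} & #2\\ \emph{Task:} & #3
\end{tabular}\end{center}}

\begin{document}

\title{Enumeration by Weight over Congruence Modular Algebras: A Dichotomy under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Enumeration by Weight over Congruence Modular Algebras}
\institute{}
\maketitle

\begin{abstract}
Let $B$ be a finite set of connectives on a finite domain. Given a $B$-formula, a target value and a weight for each value of each variable, we want to list the models by non-decreasing weight. Enumeration by weight has been classified for Boolean connectives by Schmidt. We give a decidable dichotomy on every finite domain, for all $B$ that generate a congruence modular variety. This covers groups, rings, quasigroups, lattices and all their expansions. Either there is a deterministic polynomial delay algorithm, or, unless the Exponential Time Hypothesis (ETH) fails, even the first model cannot be found in polynomial time. We also classify $B$-circuits. Under ETH, the solutions of an equation over a finite group can be listed by weight with polynomial delay exactly when the derived subgroup is nilpotent and all non-central chief factors belong to one prime. No unproved circuit lower bound is needed. The main algorithmic tool minimizes a weight subject to one condition of low rank over a finite field together with a bounded number of bounded-degree equations in arbitrary fixed moduli.
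\keywords{Computational Complexity, Enumeration, Non-decreasing weight, Polynomial delay, Finite algebras, Equations over groups}
\end{abstract}

\section{Introduction}

An enumeration algorithm lists the solutions of an instance, each of them once. The usual notion of efficiency is \emph{polynomial delay} \cite{JYP}. When solutions carry weights one wants the light ones first, and this requirement can turn an easy task into a hard one.

For Boolean constraint languages, enumeration has been classified without a prescribed order \cite{CH} and by order of weight \cite{COS}. Schmidt \cite{Sch} studied the order of weight for \emph{$B$-formul{\ae}}, whose connectives come from a fixed set $B$ of Boolean functions. He showed that, with weights on the variables, the models can be listed efficiently by non-decreasing weight if and only if the connectives are all affine, all conjunctive or all disjunctive, unless $\mathrm{P}=\NP$. His proof goes through Post's lattice.

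We consider arbitrary finite domains, with a weight for every value of every variable. For constraint languages this task is settled by Takhanov's dichotomy for minimum cost homomorphisms \cite{Tak} and Lawler's ranking procedure \cite{Law}. For connectives much less is known. There is no counterpart of Post's lattice, and satisfiability is difficult to classify even when the only connective is a group multiplication.

Solving an equation over a finite group is $\NP$-complete for non-solvable groups and in $\mathrm{P}$ for nilpotent groups \cite{GR}. It is also in $\mathrm{P}$ for semidirect products of a normal $p$-group and an abelian group \cite{FH}. Idziak, Kawa{\l}ek, Krzaczkowski and Wei{\ss} \cite{IKKW} showed that the version with lists is in randomized polynomial time exactly for the groups that have a normal $p$-subgroup with nilpotent quotient. Besides an exponential time hypothesis, their classification assumes a circuit lower bound, the Constant Degree Hypothesis. Beyond groups, the established setting is that of finite algebras in \emph{congruence modular} varieties \cite{IK,IKK}. It includes every $B$ that can express a group, quasigroup or lattice structure. On two elements it omits only the conjunctive, the disjunctive and the essentially unary sets of connectives.

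Our main contribution is a complete classification of enumeration by weight in this setting, for formul{\ae} (Theorem~\ref{thm:main}) and for circuits (Theorem~\ref{thm:circuits}). The criteria are decidable. The algorithms are deterministic and unconditional, and the lower bounds assume only ETH. A group is tractable if its derived subgroup is nilpotent and its non-central chief factors belong to a single prime, and it is hard otherwise (Corollary~\ref{cor:groups}). Thus $S_3$, $A_4$ and $S_3\times Q_8$ are tractable. The Frobenius group $\F_3^2\rtimes Q_8$ is hard, although it lies on the tractable side of \cite{IKKW}. Note that weights couple the factors of a direct product, so the factors cannot be treated separately.

The algorithms rest on what we call the \emph{basis method}. It starts from a known idea: keep only a linear basis of the partial solutions \cite{RS}, chosen to have minimum weight \cite{BCKN}. This handles a condition of low rank over one field. Our formul{\ae} also impose polynomial equations in other characteristics, whose rank over that field can be exponential. We therefore take bases of a tensor power. They yield a whole cube of lighter assignments, and inside this cube we apply the Ramsey argument known from nilpotent groups and supernilpotent algebras \cite{GR,Kom}.

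On the hardness side, weights let us reduce from the parameterized clique problem, so that a conjunction of $k$ inputs may have any size depending on $k$. This is why circuit lower bounds play no role. The reduction for two primes uses the polynomials of Barrington, Beigel and Rudich \cite{BBR}, as do \cite{IKK,IKKW}. Our Lemma~\ref{lem:wild} is an elementary version of the known link between supernilpotence and prime power decompositions \cite{Kea,MS}.

Section 2 collects the preliminaries and Section 3 presents the basis method. Sections 4 and 5 treat formul{\ae} and circuits, and Section 6 concludes. Four algebraic lemmas are proved in the appendix.

\section{Preliminaries}

\subsection{Complexity Theory}

$\DelayP$ is the class of enumeration problems that a random access machine solves, in the prescribed order, with polynomial time before the first output, between consecutive outputs and after the last output. Space is not restricted.

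ETH states that for some $\varepsilon>0$ satisfiability of 3CNF-formul{\ae} with $n$ variables cannot be decided in time $O(2^{\varepsilon n})$. It implies the same statement for formul{\ae} with at most $cn$ clauses, for some constant $c$ \cite{IPZ}. It also implies $\mathrm{P}\ne\NP$, and that $k$-\textsc{Clique} has no algorithm with running time $f(k)n^{O(1)}$ \cite{CHKX}. We call a problem \emph{ETH-hard} if a polynomial time algorithm for it would refute ETH. Hardness refers to Turing reductions.

\subsection{Formul{\ae} and Weights}

Let $B$ be a finite set of operations on a finite set $D$, and let $A=(D,B)$ be the resulting algebra. A \emph{$B$-formula} is built from variables, constants from $D$ and connectives from $B$. The functions defined by $B$-formul{\ae} are the \emph{polynomials} of $A$.

\problemdef{$\Enum(B)$}
{a $B$-formula $\varphi(x_1,\dots,x_n)$, a value $d\in D$, and weights $w_1,\dots,w_n\colon D\to\mathbb{N}$ in binary}
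{generate all \emph{models}, that is, all $x\in D^n$ with $\varphi(x)=d$, by non-decreasing weight $\sum_i w_i(x_i)$}

\noindent
Non-increasing weight is covered as well, by subtracting all weights from a large constant. $\Min(B)$ is the task of finding one model of minimum weight or reporting that there is no model.

In $\Min(B)$, large weights restrict a variable to any \emph{list} of values. In particular, our hardness results also hold for formul{\ae} without constants. A set of target values can be handled by trying each of them. Consequently, hardness for a quotient of $A$ implies hardness for $A$: give each value the weight of its class and try all targets in the target class.

\begin{lemma}[Lawler \cite{Law}]\label{lem:lawler}
$\Enum(B)\in\DelayP$ if and only if $\Min(B)$ is solvable in polynomial time.
\end{lemma}
\begin{proof}
The first output solves $\Min(B)$. Conversely, keep a priority queue of disjoint boxes $D_1\times\dots\times D_n$, each with a lightest model, starting from $D^n$. Remove the box with the lightest model $x$ and output $x$. Then insert those of the boxes $\{x_1\}\times\dots\times\{x_{i-1}\}\times(D_i\setminus\{x_i\})\times D_{i+1}\times\dots\times D_n$ that contain a model.\qed
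\end{proof}

\subsection{Congruences of Finite Algebras}

We follow \cite{FM,HM}. The least and the greatest congruence are $0$ and $1$. A \emph{chief factor} is a covering pair $\alpha\prec\beta$ of congruences. We identify it with the \emph{atom} $\beta/\alpha$ of $A/\alpha$. An algebra with exactly one atom is \emph{subdirectly irreducible}, and this atom is its \emph{monolith}. Two elements of $A$ are equal if they are equal in every subdirectly irreducible quotient.

We write $[\alpha,\beta]=0$ if $t(a,\bar c)=t(a,\bar c')$ implies $t(a',\bar c)=t(a',\bar c')$ for all polynomials $t$, all $(a,a')\in\alpha$ and all componentwise $\beta$-related tuples $\bar c,\bar c'$. A congruence $\beta$ is \emph{abelian} if $[\beta,\beta]=0$ and \emph{central} if $[\beta,1]=0$. The algebra is \emph{abelian} if $1$ is. It is \emph{solvable} if all chief factors are abelian, and \emph{nilpotent} if all are central.

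\emph{From now on $A$ generates a congruence modular variety.} A \emph{Mal'tsev term} is a term $m$ with $m(x,y,y)=m(y,y,x)=x$. We use four standard facts. The last three concern finite algebras with a Mal'tsev term.

\begin{description}
\item[(F1)] If $A$ is not solvable, two binary polynomials act as $\wedge$ and $\vee$ on some two-element subset of $D$. If $A$ is solvable, it has a Mal'tsev term \cite[Ch.~4, 7, 8]{HM}.
\item[(F2)] The congruence generated by $(a,b)$ consists of the pairs $(g(a),g(b))$, where $g$ is a unary polynomial.
\item[(F3)] Let $\beta$ be abelian. Each $\beta$-class $C$ is an affine space over an abelian group $M_C$, and $m(x,y,z)=x-y+z$ on $C$. Every polynomial is affine on every product of $\beta$-classes. If $\beta$ is an atom, all $M_C$ are vector spaces over one prime field $\F_p$, and $p$ is the \emph{characteristic} of $\beta$ \cite[Ch.~5, 9]{FM}.
\item[(F4)] $[\alpha,\beta]\neq0$ if and only if there are $(a,a')\in\alpha$, $(c,c')\in\beta$ and a binary polynomial $h$ with $h(a,c)=h(a,c')=h(a',c)\ne h(a',c')$ \cite{AM}.
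\end{description}

For $o\in D$, an \emph{$o$-sum} of formul{\ae} combines them by the operation $m(x,o,y)$ along a balanced binary tree. Its size is polynomial in their total size. If all summands except possibly one have value $o$, the sum has the value of the remaining one. Inside an abelian class containing $o$, it is the group sum with zero $o$.

A polynomial $t$ is \emph{absorbing} at $(a_1,\dots,a_k)$ with value $o$ if $t(x)=o$ whenever $x_i=a_i$ for some $i$. Starting from any polynomial $t_0$, put
\begin{equation}\label{eq:abs}
t_i(x)=m\bigl(t_{i-1}(x),\,t_{i-1}(x[x_i/a_i]),\,o\bigr)\qquad(1\le i\le k).
\end{equation}
Then $t_k$ is absorbing at $(a_1,\dots,a_k)$ with value $o$. Suppose that, modulo a congruence $\theta$, $t_0$ has value $o$ at all points of $\prod_i\{a_i,b_i\}$ with some $x_i=a_i$. By induction, every $t_i$ then agrees with $t_0$ modulo $\theta$ on this cube. We refer to this as \emph{making $t_0$ absorbing}.

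\section{Enumeration by the Basis Method}

A \emph{product function} over a field $\F$ is a function $\prod_{i=1}^n f_i(x_i)$, given by the tables of its factors $f_i\colon D\to\F$. A function from $D^n$ to an abelian group has \emph{degree} at most $\ell$ if it is a sum of functions that each depend on at most $\ell$ variables.

\begin{theorem}[Basis method]\label{thm:basis}
Fix $D$, a finite field $\F$, a finite abelian group $H$ and an integer $\ell\ge1$. Given weights and a sum $f$ of product functions over $\F$, one can compute in polynomial time a set $L\subseteq D^n$ with the following property. For every $g\colon D^n\to H$ of degree at most $\ell$ and every $h\in H$, if the set
\[\{x\mid f(x)\neq0,\ g(x)=h\}\]
is non-empty, then $L$ contains one of its members of minimum weight.
\end{theorem}

\begin{proof}
Let $D=\{0,\dots,|D|-1\}$ and replace $w_i(a)$ by $|D|^nw_i(a)+|D|^{n-i}a$. This preserves strict inequalities and gives distinct weights to distinct assignments of the same variables.

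Put $s=|H|\cdot\ell!$. By Ramsey's theorem there is an $r$ with the following property: whenever the subsets of $\{1,\dots,r\}$ of size at most $\ell$ are coloured with $H$, there is a set of size $s$ within which the colour of a subset depends only on its size. Put $T=2^{r-1}$.

\smallskip\noindent\emph{The algorithm.}
Write $f=\sum_{j=1}^N\prod_i f_{ij}(x_i)$. For an interval $I\subseteq\{1,\dots,n\}$ and $y\in D^I$ let
\[u(y)=\Bigl(\prod_{i\in I}f_{ij}(y_i)\Bigr)_{j\le N}\in\F^N,\qquad \hat u(y)=u(y)^{\otimes T}.\]
Call $y$ \emph{redundant} if $\hat u(y)$ lies in the span of the vectors $\hat u(y')$ of the lighter $y'\in D^I$, and \emph{basic} otherwise. An interval has at most $N^T$ basic assignments.

Concatenating assignments multiplies their vectors $\hat u$ entrywise. Hence an assignment with a redundant prefix is redundant. Moreover, the vector of a redundant assignment is spanned by those of lighter basic ones. So we obtain the basic assignments of $[i,j]$ by extending those of $[i,j-1]$ in all ways, sorting by weight and applying Gaussian elimination. Let $L$ consist of all $x\in D^n$ that are concatenations of at most $2r-1$ pieces, each of them basic or a single value. This set is computable in polynomial time.

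\smallskip\noindent\emph{Correctness.}
Let $x$ be the lightest assignment with $f(x)\ne0$ and $g(x)=h$. Suppose that $x$ is redundant on $r$ disjoint intervals $I_1,\dots,I_r$. We choose assignments $y_k\in D^{I_k}$, each lighter than $x|_{I_k}$, such that $f(x^S)\neq0$ for \emph{all} $S\subseteq\{1,\dots,r\}$. Here $x^S$ arises from $x$ by writing $y_k$ on $I_k$ for each $k\in S$.

Assume that $y_1,\dots,y_{k-1}$ have been chosen. For $y\in D^{I_k}$ consider
\[\prod_{S\subseteq\{1,\dots,k-1\}} f\bigl(x^S\text{ with $y$ written on }I_k\bigr).\]
Each factor is linear in $u(y)$. Repeat one factor until there are exactly $T$ of them. The product is then linear in $\hat u(y)$, and it is non-zero at the redundant assignment $x|_{I_k}$. Hence it is non-zero at some lighter $y_k$, as required.

Since $g$ has degree at most $\ell$, there are $g_U\in H$ with $g(x^S)=\sum_{U\subseteq S,\,|U|\le\ell}g_U$ for all $S$. Choose $S$ of size $s$ within which $g_U=g_{|U|}$ depends only on $|U|$. Then
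\[g(x^S)-g(x)=\sum_{j=1}^{\ell}\binom{s}{j}g_j=0,\]
because $\binom sj=\frac sj\binom{s-1}{j-1}$ is divisible by $|H|$. Thus $x^S$ satisfies both conditions and is lighter than $x$, a contradiction.

Now scan $x$ from the left and repeatedly cut off a shortest redundant interval. There are at most $r-1$ cuts. Each interval cut off is a basic or empty piece followed by a single value, and the remainder is basic or empty. So $x\in L$.\qed
\end{proof}

\section{Enumeration by Order of Weight for Formul{\ae}}

We first describe the criterion. Let $A$ be solvable, with Mal'tsev term $m$.

Let $S$ be a subdirectly irreducible quotient of $A$. Its \emph{characteristic} $p$ is that of its monolith. Let $\rho_S$ be a maximal congruence of $S$ that is reached from $0$ by a chain of chief factors of characteristic $p$. (It is unique by the Jordan--H\"older theorem, but any choice will do.) We call $S$ \emph{pure} if $\rho_S=1$ and \emph{mixed} otherwise. No chief factor $\rho_S\prec\beta$ has characteristic $p$. Hence, if $S/\rho_S$ is abelian, its order is prime to $p$: otherwise its $p$-torsion would define a non-zero congruence.

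A \emph{context} $\Gamma(z;\bar y)$ is a $B$-formula in which the variable $z$ occurs exactly once. The other variables $\bar y$ are its \emph{parameters}. Consider an atom $\beta$ of a quotient of $A$ and a $\beta$-class $C$ with $|C|>1$. We call $\Gamma$ \emph{closed} at $C$ if it maps $C$ into $C$ for all values of the parameters. By (F3) this map is affine. Its linear part $\Gamma'(\bar y)\in\mathrm{End}(M_C)$ is the \emph{multiplier} of $\Gamma$. Composing closed contexts adds their sizes and multiplies their multipliers. We single out two kinds of closed contexts.
\begin{itemize}
\item A \emph{switch} has one parameter, and its multiplier is zero for one value and non-zero for another.
\item A \emph{gate} has two parameters, and for some values $a,a',c,c'$ it satisfies
\[\Gamma'(a,c)=\Gamma'(a,c')=\Gamma'(a',c)=X,\qquad\Gamma'(a',c')=Y\ne X,\]
where $X^2=X$ and $XY=YX=Y$.
\end{itemize}

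\begin{definition}
$B$ is \emph{admissible} if the following conditions hold.
\begin{description}
\item[(C1)] $A$ is solvable.
\item[(C2)] $S/\rho_S$ is abelian for every subdirectly irreducible quotient $S$.
\item[(C3)] All mixed subdirectly irreducible quotients have the same characteristic.
\item[(C4)] No chief factor has a switch or a gate, at any of its classes.
\end{description}
\end{definition}

These conditions are decidable. For (C4), contexts with two parameters define only finitely many maps $D^3\to D$, and a closure computation finds them all. Conditions (C1)--(C3) depend only on the polynomials of $A$, whereas (C4) depends on $B$. For instance, $S_3$ with its multiplication is admissible, but the commutator as an additional connective is a switch.

\subsection{The Tractable Cases}

In the next three lemmas, $\beta$ is an atom of characteristic $p$ in a solvable algebra, $C$ is a $\beta$-class with $|C|>1$, $o\in C$ and $M=M_C$. By $\Mon$ we denote the monoid of multipliers of the parameter-free contexts closed at $C$. The proofs are in the appendix.

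\begin{lemma}\label{lem:connect}
There are finitely many contexts $I_i(z;y)$ and $O_j(z;y)$ such that the following holds for every element $w$, with $\beta$-class $W$.
\begin{enumerate}
\item $I_i(o;w)=w$, and the images of the linear parts $I_i'(w)\colon M\to M_W$ together span $M_W$.
\item $O_j(w;w)=o$, and the kernels of the linear parts $O_j'(w)\colon M_W\to M$ intersect in $0$.
\end{enumerate}
If there is no switch at $C$, then no $\beta$-class is a singleton.
\end{lemma}

\begin{lemma}\label{lem:monoid}
\begin{enumerate}
\item For all non-zero $X,Y\in\mathrm{End}(M)$ there is an $s\in\Mon$ with $XsY\ne0$.
\item There is an idempotent $e\ne0$ in $\Mon$ such that the non-zero elements of $e\Mon e$ form a group $G$ acting irreducibly on $eM$, and the identity of $M$ is a linear combination of elements of $\Mon e\Mon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mult}
Suppose there is no switch and no gate at $C$. Then there is a finite field $\F$ of characteristic $p$ such that, for every closed context $\Gamma$, each matrix entry of $\Gamma'(\bar y)$ is a sum of a bounded number of product functions over $\F$. These are computable from $\Gamma$ in polynomial time. If $1$ is reached from $0$ by a chain of chief factors of characteristic $p$, then $\Gamma'$ is constant.
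\end{lemma}

\begin{proposition}\label{prop:rep}
Let $B$ be admissible and let $S$ be a subdirectly irreducible quotient of characteristic $p$. There is a finite field $\F$ of characteristic $p$ such that, for every map $F\colon S\to\F$ and every $B$-formula $\varphi$, we can write $F\circ\varphi$ as a sum of product functions in polynomial time. If $S$ is pure, the degree of $F\circ\varphi$ is bounded independently of $\varphi$.
\end{proposition}

\begin{proof}
Call a function associated with $\varphi$ \emph{short} if it can be written as a sum of product functions in time polynomial in $|\varphi|$. Sums of polynomially many and products of boundedly many short functions are short. We prove the claim for $S/\theta$, letting $\theta$ descend along the chain from $\rho_S$ to $0$. We take $\F$ large enough for the finitely many uses of Lemma~\ref{lem:mult} and for the characters of the group $S/\rho_S$.

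In $S/\rho_S$ we have $\varphi(x)=\varphi(0)+\sum_i\lambda_i(x_i)$, and the maps $\lambda_i$ are found by evaluating $\varphi$. The order of the group is prime to $p$, so $F$ is a linear combination of characters. A character composed with $\varphi$ is a product function.

For the inductive step we work in a quotient with an atom $\beta$ of characteristic $p$. We may assume that every function of the $\beta$-class of a subformula is short. Choose an origin and coordinates in each $\beta$-class, padded with zeros to a common dimension. For a subformula $u$, let $\varepsilon(u)$ be the coordinate vector of its value. If $u=f(u_1,\dots,u_k)$, then (F3) gives
\[\varepsilon(u)=\kappa_u+\sum_iL_{u,i}\,\varepsilon(u_i),\]
where the vector $\kappa_u$ and the matrices $L_{u,i}$ depend only on the classes of $u_1,\dots,u_k$. For a leaf put $\kappa_u=\varepsilon(u)$, a function of at most one variable. All $\kappa_u$ have short entries, and
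\begin{equation}\label{eq:paths}
\varepsilon(\varphi)=\sum_u\Lambda_u\kappa_u .
\end{equation}
Here $u$ ranges over the nodes of $\varphi$, and $\Lambda_u$ is the linear part, on the class of $u$, of the context $\varphi_u(z)$ obtained by replacing node $u$ with $z$.

It remains to control $\Lambda_u$. Fix $C$ and $o$ as above. The context
\begin{equation}\label{eq:closed}
O_j\bigl(\varphi_u(I_i(z;u));\,\varphi\bigr)
\end{equation}
maps $o$ to $o$ under every assignment, so it is closed at $C$. Its multiplier $O_j'(\varphi)\Lambda_uI_i'(u)$ has short entries by Lemma~\ref{lem:mult}. By Lemma~\ref{lem:connect}, the block column $(O'_j(\varphi))_j$ has a left inverse and the block row $(I'_i(u))_i$ has a right inverse. By (F3) we can choose these inverses as functions of the classes of $\varphi$ and $u$. Multiplying by them shows that $\Lambda_u$ has short entries, and by \eqref{eq:paths} so does $\varepsilon(\varphi)$. Finally, $F\circ\varphi$ is a fixed polynomial over $\F$ in these entries and the indicators of the class of $\varphi$.

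If $S$ is pure, the induction starts with a one-element algebra, and the multipliers of \eqref{eq:closed} are constant by Lemma~\ref{lem:mult}. So the same argument works with ``of bounded degree'' in place of ``short''.\qed
\end{proof}

\begin{proposition}\label{prop:easy}
If $B$ is admissible, then $\Enum(B)\in\DelayP$.
\end{proposition}
\begin{proof}
The equation $\varphi=d$ holds if and only if it holds in all subdirectly irreducible quotients. Apply Proposition~\ref{prop:rep} to the indicator of $d$ in each of them. By (C3), the indicators for the mixed quotients can be taken over a common field. Their product $f$ is a sum of product functions, computable in polynomial time. (If there is no mixed quotient, $f=1$.) The indicators for the pure quotients form a map $g$ of bounded degree into a fixed finite abelian group. The models are the $x$ with $f(x)\ne0$ and $g(x)=(1,\dots,1)$. We solve $\Min(B)$ by evaluating $\varphi$ on the set $L$ of Theorem~\ref{thm:basis}, and conclude with Lemma~\ref{lem:lawler}.\qed
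\end{proof}

\subsection{The Intractable Cases}

\begin{proposition}\label{prop:switch}
If $A$ is not solvable, or if it is solvable and some chief factor has a switch, then $\Min(B)$ is $\NP$-hard.
\end{proposition}
\begin{proof}
In the first case, (F1) expresses \textsc{Vertex Cover} by a formula of logarithmic depth.

In the second case we work in the quotient where the switch occurs. By Lemma~\ref{lem:monoid}, composing it with parameter-free contexts gives a closed context $\Gamma$ whose multipliers lie in $G\cup\{0\}$, with $\Gamma'(a)\ne0$ and $\Gamma'(b)=0$ for some $a,b$. Write $0$ for $a$ and $1$ for $b$, and let
\[R=\{(x_1,x_2,x_3)\in\{0,1\}^3\mid\Gamma'(m(x_1,x_2,x_3))\ne0\}.\]
The relation $R$ contains $000$, $011$, $110$, and none of $100$, $001$, $111$. Given a conjunction of $R$-constraints, compose the corresponding contexts to one context $\Psi$. Fix $v\in eM\setminus\{0\}$. The formula
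\begin{equation}\label{eq:read}
m\bigl(\Psi(o+v),\Psi(o),o\bigr)
\end{equation}
has value $o+\Psi'v$. This differs from $o$ exactly when all constraints hold.

If $101\notin R$, then $\exists y\,R(x,y,x')$ defines $\neg x\vee\neg x'$. If $010\in R$, then so does $R(x,1,x')$. In both cases we can express \textsc{Independent Set}. In the remaining case $R(x,y,x')$ says $y=x\oplus x'$, and weights on such variables $y$ express \textsc{Max Cut}.\qed
\end{proof}

The next two reductions use the following form of $k$-\textsc{Clique}. There are $2k$ \emph{blocks} $U_1,\dots,U_k,V_1,\dots,V_k$, each a copy of the vertex set. The relation $E_{ij}\subseteq U_i\times V_j$ is equality for $i=j$ and adjacency otherwise. We must select one element from each block so that all $k^2$ relations hold.

We use one variable for each element of each block. Its list has two values, \emph{off} of weight $0$ and \emph{on} of weight $1$. A block is \emph{empty} if all its variables are off. An assignment of weight at most $2k$ either has an empty block or selects exactly one element from each block.

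\begin{proposition}\label{prop:gate}
If $A$ is solvable and some chief factor has a gate, then $\Min(B)$ is ETH-hard.
\end{proposition}
\begin{proof}
Let $\Gamma,a,a',c,c',X,Y$ be as in the definition of a gate. Give the variables $x_u$ for $u\in U_i$ the list $\{a,a'\}$ and the variables $y_v$ for $v\in V_j$ the list $\{c,c'\}$. The primed values are on. Compose $\Gamma(z;a,c)$ with the contexts $\Gamma(z;x_u,y_v)$ for all $(u,v)\in E_{ij}$, and let $Z_{ij}$ be the resulting multiplier. If $U_i$ or $V_j$ is empty, then $Z_{ij}=X$. For a selection, $Z_{ij}=Y$ if $E_{ij}$ holds and $Z_{ij}=X$ otherwise.

Lemma~\ref{lem:monoid} gives $s_1,s_2,\ldots\in\Mon$ such that $Q=(Y-X)s_1(Y-X)s_2\cdots(Y-X)$, with $k^2$ factors $Y-X$, is non-zero. Choose $v_0\in M$ with $Qv_0\ne0$. The map
\[P=(Z_{11}-X)s_1(Z_{12}-X)s_2\cdots(Z_{kk}-X)\]
expands to a signed sum of $2^{k^2}$ multipliers of closed contexts. By \eqref{eq:read} and an $o$-sum we obtain a formula of size $f(k)n^{O(1)}$ with value $o+Pv_0$. It takes the value $o+Qv_0$ at weight at most $2k$ if and only if the graph has a $k$-clique.\qed
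\end{proof}

The following lemma, proved in the appendix, supplies conjunctions of every arity.

\begin{lemma}\label{lem:wild}
Let $S$ be solvable and subdirectly irreducible, and let $(a,b)\notin\rho_S$. For every $K$ there is a $K$-ary polynomial $t$ of $S$ that is absorbing at $(a,\dots,a)$ and satisfies $t(b,\dots,b)\ne t(a,\dots,a)$.
\end{lemma}

Such a polynomial can be found by exhaustive search, in time depending only on $K$.

\begin{proposition}\label{prop:c2}
If (C1) holds and (C2) fails, then $\Min(B)$ is ETH-hard.
\end{proposition}
\begin{proof}
Let $S/\rho_S$ be non-abelian. Apply (F4) in this quotient and make the resulting polynomial absorbing in $S$. We obtain a polynomial $h$ of $S$ that is absorbing at some $(a,c)$ with value $o$, and values $a',c'$ such that $b=h(a',c')$ satisfies $(o,b)\notin\rho_S$. Use the lists $\{a,a'\}$ and $\{c,c'\}$ as before. Let $\sigma_{ij}$ be the $o$-sum of $h(x_u,y_v)$ over all $(u,v)\in E_{ij}$. It has value $o$ if $U_i$ or $V_j$ is empty. For a selection it has value $b$ if $E_{ij}$ holds and $o$ otherwise.

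Take $t$ from Lemma~\ref{lem:wild} for the pair $(o,b)$ and $K=k^2$. The formula $t(\sigma_{11},\dots,\sigma_{kk})$ has size $f(k)n^{O(1)}$. It takes the value $t(b,\dots,b)$ at weight at most $2k$ if and only if there is a $k$-clique.\qed
\end{proof}

\begin{proposition}\label{prop:c3}
If (C1), (C2) and (C4) hold and (C3) fails, then $\Min(B)$ is ETH-hard.
\end{proposition}
\begin{proof}
Let $S_1,S_2$ be mixed quotients with characteristics $p_1\ne p_2$, and put $\rho_i=\rho_{S_i}$. Two proper equivalence relations on $D$ cannot cover $D^2$. So there are $a,b\in D$ that are distinct in both $S_1/\rho_1$ and $S_2/\rho_2$. Fix $o\in D$, an integer $k\ge2$ and $K=k^2$.

\smallskip\noindent\emph{Two independent conjunctions.}
We construct $K$-ary polynomials $t_1,t_2$ of $A$ such that
\begin{itemize}
\item $t_i$ is absorbing at $(a,\dots,a)$ with value $o$,
\item in $S_i$, the element $c_i=t_i(b,\dots,b)$ differs from $o$ and lies in its monolith class,
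\item in $S_{3-i}$, $t_i$ is constantly $o$.
\end{itemize}
By symmetry let $i=1$. By Lemma~\ref{lem:connect}, the monolith class of $o$ in $S_1$ is not a singleton. Compose the polynomial of Lemma~\ref{lem:wild} with a suitable unary polynomial from (F2), and make the result absorbing in $A$. This gives a polynomial $t$ with the first two properties.

On the abelian algebra $S_2/\rho_2$, $t$ is affine and absorbing in at least two variables, hence constantly $o$. Let $s(x)$ be the $o$-sum of $p_2$ copies of $x$. For a chief factor $\gamma'\prec\gamma$ of characteristic $p_2$, it maps the $\gamma$-class of $o$ into the $\gamma'$-class of $o$. So some iterate $s^r$ maps the $\rho_2$-class of $o$ in $S_2$ to $o$. In $S_1$, $s$ fixes $o$ and permutes its monolith class. Thus $t_1=s^r\circ t$ has all three properties.

\smallskip\noindent\emph{The reduction.}
Take a 3CNF-formula with $n$ variables and $O(n)$ clauses. Split its variables into $K$ groups of nearly equal size, and do the same with its clauses. For each group of variables introduce a block, containing one variable for each truth assignment of the group. The lists are $\{a,b\}$, where $b$ is on. A selection from the $K$ blocks encodes a truth assignment.

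For a partial truth assignment $\pi$, let $\sigma_j$ be the $a$-sum of those variables of block $j$ that are consistent with $\pi$. Put $T_i(\pi)=t_i(\sigma_1,\dots,\sigma_K)$. For a selection, $T_i(\pi)$ has value $c_i$ if the encoded assignment extends $\pi$, and $o$ otherwise. If some block is empty, its value is $o$.

Let $N\le K$ be the number of clause groups that contain a violated clause. Let $q_i\le p_ik$ be the least power of $p_i$ exceeding $k$. Since $q_1q_2>K$, we have $N=0$ if and only if both $q_1$ and $q_2$ divide $N$. By Lucas' theorem, the number
\[\sum_{j<q_i}(-1)^j\binom Nj=(-1)^{q_i-1}\binom{N-1}{q_i-1}\]
is $1$ modulo $p_i$ if $q_i$ divides $N$, and $0$ otherwise. Now $\binom Nj$ is the sum, over all sets of $j$ clause groups, of the indicator that each of them is violated. For $j<q_i$, such an indicator depends on $O(n/k+k)$ Boolean variables. Hence the indicator of $q_i\mid N$ is, modulo $p_i$, a sum of $f(k)2^{O(n/k)}$ indicators of partial assignments $\pi$, with repetitions allowed.

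Let $W_i$ be the $o$-sum of the corresponding formul{\ae} $T_i(\pi)$, and put $W=m(W_1,o,W_2)$. In $S_i$ we have $W=W_i$. If a block is empty, $W$ has value $o$. For a selection, $W$ equals $c_i$ in $S_i$ exactly when $q_i\mid N$. So the 3CNF-formula is satisfiable if and only if some assignment of weight at most $K$ gives $W$ a value equal to $c_1$ in $S_1$ and to $c_2$ in $S_2$.

The instance is constructed in time $f(k)2^{O(n/k)}$, where the constant in the exponent does not depend on $k$. Since $k$ is arbitrary, a polynomial time algorithm contradicts ETH.\qed
\end{proof}

Propositions~\ref{prop:easy}, \ref{prop:switch}, \ref{prop:gate}, \ref{prop:c2} and \ref{prop:c3} give the classification.

\begin{theorem}\label{thm:main}
Let $B$ be a finite set of operations on a finite set $D$ such that $(D,B)$ generates a congruence modular variety.
\begin{enumerate}
\item If $B$ is not admissible, then, unless ETH fails, $\Min(B)$ is not solvable in polynomial time and $\Enum(B)\notin\DelayP$.
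\item If $B$ is admissible, then $\Enum(B)\in\DelayP$.
\end{enumerate}
It is decidable which case holds.
\end{theorem}

\begin{corollary}\label{cor:groups}
Let $G$ be a finite group. If $[G,G]$ is nilpotent and all non-central chief factors of $G$ are $p$-groups for one prime $p$, then the solutions of an equation over $G$ can be enumerated by non-decreasing weight with polynomial delay. Otherwise, unless ETH fails, a solution of minimum weight cannot be found in polynomial time.
\end{corollary}
\begin{proof}
We show that the condition is equivalent to admissibility of $B=\{\cdot\}$.

Assume the condition. Then $G$ is solvable. Let $S$ be a subdirectly irreducible quotient of characteristic $q$. The Sylow subgroups of the nilpotent group $[S,S]$ are normal in $S$, so $[S,S]$ is a $q$-group. This gives (C2). If $S$ is mixed, it is not nilpotent and has a non-central chief factor inside $[S,S]$. So $q=p$, which gives (C3). A context has the form $uzv$ for words $u,v$, and its multiplier is conjugation by $v$. The nilpotent normal subgroup $[G,G]$ centralizes all chief factors. So the multiplier is a product of commuting invertible maps that each depend on at most one variable. This gives (C4).

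Conversely, by (C1) and (C2) the group $[G,G]$ embeds in a product of groups of prime power order, so it is nilpotent. A non-central chief factor of characteristic $q$ is isomorphic, as a $G$-module, to the monolith of a subdirectly irreducible quotient. That quotient is not a $q$-group, so it is mixed. By (C3) there is only one such $q$.\qed
\end{proof}

\section{Enumeration by Order of Weight for Circuits}

In a \emph{$B$-circuit}, subformul{\ae} may be shared. Let $\Enum_{\mathrm C}(B)$ and $\Min_{\mathrm C}(B)$ be our two problems with circuits as input. Lemma~\ref{lem:lawler} holds for them with the same proof.

\begin{proposition}\label{prop:circeasy}
If $A$ is nilpotent, then (C4) holds. If (C2) and (C3) hold as well, then $\Enum_{\mathrm C}(B)\in\DelayP$.
\end{proposition}
\begin{proof}
Let $C\ni o$ be a class of a central atom. Let $P(z;\bar y)$ be a polynomial that maps $C$ into $C$ for all $\bar y$, where $z$ may occur several times. We claim that its linear part does not depend on $\bar y$. Otherwise, after fixing the other parameters, changing one parameter $y$ from $c$ to $c'$ changes the image of some vector $v$. Computing in $C$ with zero $o$, the polynomial
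\[P(z;y)-P(o;y)-P(z;c)+P(o;c)\]
then vanishes on $\{o,o+v\}\times\{c,c'\}$ except at $(o+v,c')$. This contradicts (F4). In particular, (C4) holds.

Now repeat the proof of Proposition~\ref{prop:rep} for a circuit $\varphi$. Equation~\eqref{eq:paths} remains valid, with $u$ ranging over the nodes of the circuit and $\varphi_u(z)$ the circuit in which the value of $u$ is overwritten by $z$. Indeed, the linear part of $\varphi_u$ is the sum of the matrix products along all paths from $u$ to the output. By the claim, the linear part of \eqref{eq:closed} is constant, and we find it by evaluation. This replaces Lemma~\ref{lem:mult}. The rest of that proof and the proof of Proposition~\ref{prop:easy} are unchanged.\qed
\end{proof}

\begin{proposition}\label{prop:circhard}
If $A$ is not nilpotent, then $\Min_{\mathrm C}(B)$ is $\NP$-hard.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:switch} we may assume that $A$ is solvable. Pass to a quotient with a non-central atom $\beta$. By (F4) there are $(a,a')\in\beta$, elements $c,c'$ and a polynomial $h$, which we make absorbing at $(a,c)$ with value $o$, such that $o'=h(a',c')\ne o$. Then $(o,o')\in\beta$, so (F2) gives a polynomial $g$ with $g(o)=a$ and $g(o')=a'$. Add $P(z,y)=h(g(z),y)$ to $B$ as a new connective. It is a switch at the class of $o$: its multiplier is zero at $c$ and non-zero at $c'$. Formul{\ae} over $B\cup\{P\}$ translate into $B$-circuits of linear size, so Proposition~\ref{prop:switch} applies.\qed
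\end{proof}

The corresponding hardness of circuit satisfiability, for a quotient of a solvable non-nilpotent algebra, is due to Idziak and Krzaczkowski \cite{IK}. Combining the last two propositions with Propositions~\ref{prop:c2} and \ref{prop:c3}, we obtain the second classification.

\begin{theorem}\label{thm:circuits}
Let $B$ be a finite set of operations on a finite set $D$ such that $A=(D,B)$ generates a congruence modular variety.
\begin{enumerate}
\item If $A$ is not nilpotent, or is nilpotent and violates (C2) or (C3), then, unless ETH fails, $\Min_{\mathrm C}(B)$ is not solvable in polynomial time and $\Enum_{\mathrm C}(B)\notin\DelayP$.
\item Otherwise $\Enum_{\mathrm C}(B)\in\DelayP$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Assuming ETH, we have classified enumeration by weight for formul{\ae} and circuits over all finite algebras of finite signature in congruence modular varieties, with arbitrary weights on the values of the variables. One algorithm covers all tractable cases. Its delay is polynomial for each fixed $B$, but the exponent comes from Ramsey's theorem and is very large. Like the priority queue algorithms in \cite{Sch}, it may use exponential space.

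We have not treated the variant in which all variables share one fixed weight function, where lists and constants are no longer free. Nor have we treated algebras outside congruence modular varieties. Such algebras can simulate conjunctions of arbitrary constraints, so a classification for them would have to contain Takhanov's.

\begin{thebibliography}{99}
\bibitem{AM} Aichinger, E., Mudrinski, N.: Some applications of higher commutators in Mal'cev algebras. Algebra Universalis 63 (2010)
\bibitem{BBR} Barrington, D.A.M., Beigel, R., Rudich, S.: Representing Boolean functions as polynomials modulo composite numbers. Comput. Complexity 4 (1994)
\bibitem{BCKN} Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. 243 (2015)
\bibitem{CHKX} Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72 (2006)
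\bibitem{CH} Creignou, N., H\'ebrard, J.-J.: On generating all solutions of generalized satisfiability problems. RAIRO Inform. Th\'eor. Appl. 31 (1997)
\bibitem{COS} Creignou, N., Olive, F., Schmidt, J.: Enumerating all solutions of a Boolean CSP by non-decreasing weight. In: SAT (2011)
\bibitem{FH} F\"oldv\'ari, A., Horv\'ath, G.: The complexity of the equation solvability and equivalence problems over finite groups. Int. J. Algebra Comput. 30 (2020)
\bibitem{FM} Freese, R., McKenzie, R.: Commutator Theory for Congruence Modular Varieties. Cambridge University Press (1987)
\bibitem{GR} Goldmann, M., Russell, A.: The complexity of solving equations over finite groups. Inf. Comput. 178 (2002)
\bibitem{HM} Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics 76, AMS (1988)
\bibitem{IKK} Idziak, P.M., Kawa{\l}ek, P., Krzaczkowski, J.: Intermediate problems in modular circuits satisfiability. In: LICS (2020)
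\bibitem{IKKW} Idziak, P.M., Kawa{\l}ek, P., Krzaczkowski, J., Wei{\ss}, A.: Satisfiability problems for finite groups. In: ICALP (2022)
\bibitem{IK} Idziak, P.M., Krzaczkowski, J.: Satisfiability in multi-valued circuits. In: LICS (2018). arXiv:1710.08163
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001)
\bibitem{JYP} Johnson, D.S., Yannakakis, M., Papadimitriou, C.H.: On generating all maximal independent sets. Inf. Process. Lett. 27 (1988)
\bibitem{Kea} Kearnes, K.A.: Congruence modular varieties with small free spectra. Algebra Universalis 42 (1999)
\bibitem{Kom} Kompatscher, M.: The equation solvability problem over supernilpotent algebras with Mal'cev term. Int. J. Algebra Comput. 28 (2018)
\bibitem{Law} Lawler, E.L.: A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. Management Sci. 18 (1972)
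\bibitem{MS} Mayr, P., Szendrei, \'A.: Algebras from congruences. Algebra Universalis 82 (2021)
\bibitem{RS} Raz, R., Shpilka, A.: Deterministic polynomial identity testing in non-commutative models. Comput. Complexity 14 (2005)
\bibitem{Sch} Schmidt, J.: The weight in enumeration. arXiv:1612.00675 (2016)
\bibitem{Tak} Takhanov, R.: A dichotomy theorem for the general minimum cost homomorphism problem. In: STACS (2010). arXiv:0708.3226
\end{thebibliography}

\section{Appendix}

The first two proofs use the following consequence of (F3). Suppose $z$ occurs several times in a formula $P$ and ranges over one $\beta$-class. Keep one occurrence and replace the others by an element of that class. We call the resulting contexts the \emph{pieces} of $P$. The linear part of $P$ is the sum of the linear parts of its pieces.

\subsection*{Proof of Lemma~\ref{lem:connect}}

Fix $o'\in C\setminus\{o\}$. Any pair of distinct $\beta$-related elements generates the atom $\beta$. Let $w_0$ be an element with class $W$, and let $v\in M_W\setminus\{0\}$.

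By (F2) there is a polynomial $g$ with $g(o)=w_0$ and $g(o')=w_0+v$. Put $P(z;y)=m(g(z),w_0,y)$. Then $P(o;w)=w$ for all $w$, and $P(z;w_0)=g(z)$. Take the pieces of $P$ in which the other occurrences of $z$ are replaced by $o$. Each maps $o$ to $w$ when $y=w$. At $y=w_0$, their images of the vector $o'-o$ sum to $v$. Collecting these pieces for all $w_0$ and $v$ gives the contexts $I_i$.

Similarly, choose $g$ with $g(w_0)=o$ and $g(w_0+v)=o'$, and put $P(z;y)=m(g(z),g(y),o)$. Then $P(w;w)=o$ for all $w$, and $P(z;w_0)=g(z)$. Take the pieces in which the other occurrences of $z$ are replaced by $y$. Each maps $w$ to $o$ when $y=w$. At $y=w_0$, one of their linear parts does not annihilate $v$. Collecting these pieces gives the contexts $O_j$.

Finally, $O_j(I_i(z;y);y)$ is closed at $C$. For suitable $i,j$ its multiplier at $y=o$ is non-zero. Its multiplier is zero if the class of $y$ is a singleton. So a singleton class yields a switch.\qed

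\subsection*{Proof of Lemma~\ref{lem:monoid}}

Let $\mathcal A$ be the $\F_p$-span of $\Mon$. For $v,v'\in M$ with $v\ne0$, (F2) gives a polynomial that fixes $o$ and maps $o+v$ to $o+v'$. Its pieces are closed at $C$. So some element of $\mathcal A$ maps $v$ to $v'$. This proves the first statement. It also shows that $M$ is a faithful irreducible $\mathcal A$-module, so $\mathcal A$ is a simple algebra by Wedderburn's theorem.

Take $s\in\Mon$ of least non-zero rank and $s'\in\Mon$ with $ss's\ne0$. Then $ss'$ has image $sM$ and permutes it. So some power $e$ of $ss'$ is an idempotent of least non-zero rank. Every non-zero element of $e\Mon e$ is therefore invertible on $eM$, and these elements form a group $G$. Their span $e\mathcal Ae$ maps any non-zero vector of $eM$ to any other, so $G$ acts irreducibly. The span of $\Mon e\Mon$ is a non-zero ideal of $\mathcal A$ and hence contains the identity.\qed

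\subsection*{Proof of Lemma~\ref{lem:mult}}

Write the identity of $M$ as $\sum_i\lambda_ia_ieb_i$ with $\lambda_i\in\F_p$ and $a_i,b_i\in\Mon$. Then
\[\Gamma'=\sum_{i,j}\lambda_i\lambda_j\,a_i\,(eb_i\Gamma'a_je)\,b_j .\]
So it suffices to treat multipliers $\nu$ of closed contexts with values in $e\Mon e\subseteq G\cup\{0\}$. There is no switch, so by changing one parameter at a time we see that $\nu$ is always zero or never zero. Assume the latter.

\smallskip\noindent\emph{Product form.}
Let $\nu(x,y)$ be a $G$-valued multiplier with two parameters, and let $a,c$ be values. Inverses in $G$ are powers, so
\[\nu(x,c)^{-1}\,\nu(x,y)\,\nu(a,y)^{-1}\,\nu(a,c)\]
is again the multiplier of a closed context. It equals $e$ if $x=a$ or $y=c$. There is no gate, so it always equals $e$. Thus the ratio $\nu(x,c)^{-1}\nu(x,y)$ does not depend on $x$. For any number of parameters and a base point $\bar a=(a,\dots,a)$, it follows that
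\begin{equation}\label{eq:product}
\nu(\bar y)=\nu(\bar a)\prod_i\delta_i(y_i),\qquad \delta_i(y)=\nu(\bar a)^{-1}\,\nu(a,\dots,a,y,a,\dots,a),
\end{equation}
with $y$ in position $i$. The maps $\delta_i$ are found by evaluating the context.

\smallskip\noindent\emph{Diagonalization.}
Consider all ratios $\nu(a)^{-1}\nu(b)$ of $G$-valued multipliers with one parameter. Multiplying $\nu$ on the right by a constant conjugates the ratio, so the set of ratios is invariant under conjugation.

Any two ratios $\delta,\delta'$ commute. To see this, let $\delta$ be a ratio of $\nu_1$. Normalize the multiplier $\nu_2$ that yields $\delta'$, by a constant on the left, so that it takes the values $e$ and $\delta'$. In $\nu_1(x)\nu_2(y)$, the ratio with respect to $x$ is $\nu_2(y)^{-1}\delta\,\nu_2(y)$, and it does not depend on $y$.

Hence the ratios generate an abelian normal subgroup $R$ of $G$. The Sylow $p$-subgroup of $R$ is normal in $G$. Its fixed space in $eM$ is non-zero and $G$-invariant, so it is all of $eM$. Thus $p$ does not divide $|R|$, and $R$ is diagonalizable over a finite extension $\F$ of $\F_p$. Let $\pi_\chi$ be the projection onto the eigenspace of the character $\chi$. Then \eqref{eq:product} becomes
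\[\nu(\bar y)=\sum_\chi\nu(\bar a)\,\pi_\chi e\prod_i\chi(\delta_i(y_i)),\]
which has the required form.

\smallskip\noindent\emph{The last statement.}
Let $\delta$ be one of the maps $\delta_i$, so that $\delta(a)=e$. It is the multiplier of a closed context, and so is $\delta(m(y_1,y_2,y_3))$. By \eqref{eq:product}, the latter is a product of three unary $R$-valued factors, each equal to $e$ at $a$. Substituting $(y,a,a)$, $(a,a,y)$ and $(y,y,a)$ identifies these factors and gives
\[\delta(m(y_1,y_2,y_3))=\delta(y_1)\,\delta(y_2)^{-1}\,\delta(y_3).\]
Let $\gamma'\prec\gamma$ have characteristic $p$, and suppose $\delta$ is constant on the $\gamma'$-classes. On each class of $\gamma/\gamma'$ it is then an affine map from a $p$-group to $R$, and hence constant. Induction along the chain from $0$ to $1$ shows that $\delta$ is constant. Therefore $\nu$ and $\Gamma'$ are constant.\qed

\subsection*{Proof of Lemma~\ref{lem:wild}}

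Let $\mu$ be the monolith of $S$, let $p$ be its characteristic, and put $\rho=\rho_S$. By (F2), a unary polynomial maps $(a,b)$ to a pair in $\beta\setminus\rho$ for some chief factor $\rho\prec\beta$. It suffices to treat that pair, so assume $(a,b)\in\beta\setminus\rho$. The characteristic $q$ of this chief factor differs from $p$.

\smallskip\noindent\emph{A sequence of period prime to $p$.}
Put $\tau_y(z)=m(z,a,y)$, so that $\tau_a$ is the identity. Modulo $\rho$, the sequence $\tau_b^j(a)$ is an arithmetic progression of period $q$. In $S$ it therefore enters a cycle of length $p^sL$ with $L>1$ and $p\nmid L$. Let $z_0$ lie on this cycle, and put $\sigma_y=\tau_y^{p^s}$ and $z_j=\sigma_b^j(z_0)$. The sequence $(z_j)$ is non-constant and has period $L$.

Among all non-constant sequences $y_j=F(z_j)$, where $F$ is a unary polynomial, choose one for which the congruence $\gamma$ generated by the pairs $(y_i,y_j)$ is minimal. Choose $\gamma'\prec\gamma$ and put $o=y_0$. Modulo $\gamma'$, the sequence $y$ is non-constant and lies in an abelian group with zero $o$. Its difference sequence is represented by
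\[(\Delta y)_j=m\bigl(F(\sigma_b(z_j)),F(z_j),o\bigr).\]
This is again a polynomial image of $(z_j)$ inside the $\gamma$-class of $o$. The same holds for all iterated differences.

\smallskip\noindent\emph{No iterated difference is constant modulo $\gamma'$.}
Otherwise the last non-constant one, say $y'$, is an arithmetic progression modulo $\gamma'$ with non-zero step. Its period is the characteristic of $\gamma'\prec\gamma$ and divides $L$, so it is not $p$. Hence $\gamma'\ne0$, and so $\mu\le\gamma'$. By (F2), some polynomial $g$ maps $(y'_0,y'_1)$ to a pair of distinct $\mu$-related elements. Modulo $\gamma'$, $g$ is affine on the $\gamma$-class of $o$ and annihilates the step. So the sequence $g(y'_j)$ is non-constant, but constant modulo $\gamma'$. This contradicts the minimality of $\gamma$.

\smallskip\noindent\emph{The polynomial.}
Choose $j$ such that $(\Delta^Ky)_j\ne o$ modulo $\gamma'$, and put
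\[t_0(x_1,\dots,x_K)=F\bigl(\sigma_{x_1}\circ\dots\circ\sigma_{x_K}(z_j)\bigr).\]
At a point of $\{a,b\}^K$ with $i$ entries $b$, its value is $y_{j+i}$. Apply \eqref{eq:abs} at $(a,\dots,a)$ with value $o$. The resulting polynomial $t_K$ is absorbing, and modulo $\gamma'$ we have
\[t_K(b,\dots,b)=\sum_{i=0}^K(-1)^{K-i}\binom Ki y_{j+i}=(\Delta^Ky)_j\neq o.\]
\qed

\end{document}
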